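\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,dsfont,enumerate}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Pm}{\mathsf{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\dom}{\trianglerighteq}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Remote State Estimation over Unreliable Channels with Unreliable Feedback: Counterexamples and a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we revisit the main theorem of Soleymani, Assaad, and Baras (arXiv:2501.13192). It asserts that a symmetric threshold scheduler and a linear switching estimator are globally optimal for estimating a Gauss--Markov source over a packet-erasure channel with lossy acknowledgements. We show that the theorem is false as stated, so it has no proof at full strength. For given error rates, dimension, and horizon, it holds for all time-varying sources and transmission costs if and only if the forward channel is lossless and either the source is scalar or the horizon is at most two. We give short proofs of a corrected version. The proposed scheduler is always a best response to the proposed estimator. The pair is globally optimal under two conditions. First, either the forward channel is lossless, or acknowledgements are lossless and the decoder cannot distinguish loss from silence. Second, either the horizon is at most two, or the source splits into independent blocks with scaled orthogonal dynamics and isotropic innovations.
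\end{abstract}

\section{Introduction}
A sensor that pays for each transmission must decide when to report to a remote monitor, and the monitor must decide what to infer when no report arrives. These decisions are coupled, because the schedule itself carries information. Soleymani, Assaad, and Baras~\cite{sab} studied this problem for a multi-dimensional, time-varying Gauss--Markov source when both packets and acknowledgements can be lost. Their main theorem states that the coupling can be ignored: at a global optimum, the monitor simply propagates the last estimate it received, and the sensor applies a symmetric threshold rule.

Our objective was a simpler proof of that theorem. This objective cannot be met at full strength, because the statement is false. A one-step scalar counterexample is given in Section~\ref{sec:onestep}. We therefore identify three separate causes of failure, and prove a corrected statement by a short argument.

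\subsection{Related Work}
The classical optimality proofs rest on the majorisation method of Hajek~\emph{et~al.}~\cite{hajek}. Lipsa and Martins~\cite{lipsa11,lipsa09} applied it to scalar sources, with and without packet drops. Nayyar~\emph{et~al.}~\cite{nayyar} covered vector sources with scaled orthogonal dynamics and isotropic noise, and Chakravorty and Mahajan~\cite{chak} covered scalar sources over Markovian channels with reliable feedback. Molin and Hirche~\cite{molin} and Park and Martins~\cite{park} described the decoder by the estimates that it produces while nothing arrives, a device that we borrow. The survey~\cite{jog} lists the case of a general state matrix as open. Multi-dimensional optimality statements for related models appear in~\cite{voi,delay}; we do not examine those articles here.

It is also known that a decoder that can tell a failed transmission from silence may favour asymmetric schedules. Vasconcelos and Martins~\cite{vasc} found this effect for the collision channel, and Ward and Martins~\cite{ward} pointed it out for packet-drop channels. Gao~\emph{et~al.}~\cite{gao} found a similar effect when a noisy channel is available beside a perfect one. Our first counterexample adapts their mechanism to the model of~\cite{sab}. For recent work on imperfect acknowledgements, we refer the reader to~\cite{tzortzis} on the structure of beliefs, and to~\cite{planchon} on finite-state processes.

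\subsection{Contributions and Outline}
We show that the theorem of~\cite{sab} can fail because losses are detected, because acknowledgements are lost, or because the source is anisotropic. The last counterexample uses a lossless channel, a two-dimensional time-varying source, and time-varying costs. We know of no earlier counterexamples of the second and third kinds.

On the positive side, we consider channels that are either lossless, or have reliable feedback and no loss detection. For these, we reduce global optimality to one inequality for a value function. We prove the inequality for block-isotropic sources over any horizon, and for arbitrary sources over a horizon of at most two. The first class allows different gains and noise levels in different blocks, and is thus wider than the class of Gaussian sources in~\cite{nayyar}. The proof does not propagate the decoder's beliefs, construct a symmetrised scheduler, or presuppose that an optimum exists. It uses no lemma of~\cite{sab}.

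Section~\ref{sec:problem} formulates the problem. Sections~\ref{sec:main} and~\ref{sec:discussion} state and discuss the results, Section~\ref{sec:special} treats special cases, and Section~\ref{sec:conclusion} concludes. The proofs are completed in the Appendix.

\subsection{Preliminaries}
We write $|x|$ for the Euclidean norm, $s^+$ for $\max\{s,0\}$, and $\phi$ for the standard normal density. Gaussian vectors may be degenerate. For a Borel set $S$ of finite volume, $S^*$ is the centred ball of the same volume. For an integrable $h\ge0$, we set $h^*=\int_0^\infty\one_{\{h>t\}^*}\,dt$. Besides the Kalman filter and finite-horizon dynamic programming, we use two classical results.

\emph{Pr\'ekopa's theorem}~\cite{prekopa}: if $f\ge0$ is jointly log-concave and $\xi$ is Gaussian, then $z\mapsto\E f(z,\xi)$ is log-concave. An even log-concave function is non-increasing along rays from the origin. Hence, so is $z\mapsto\Pm(z+\xi\in K)$ when $\xi$ is centred and $K=-K$ is convex. This consequence is \emph{Anderson's inequality}~\cite{anderson}.

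\emph{Riesz's inequality}~\cite[Theorem~3.7]{liebloss}, in the case that we need: if $\varphi$ is a centred isotropic Gaussian density and $S,T$ have finite volume, then $\int_T\one_S*\varphi\le\int_{T^*}\one_{S^*}*\varphi$.

\section{Problem Statement}\label{sec:problem}
In this section, we recall the model of~\cite{sab} and the claim made there. The horizon is $N\ge1$.

\subsection{Source Model}
The state $x_k\in\R^n$ and the output $y_k$ obey
\[
x_{k+1}=A_kx_k+w_k,\qquad y_k=C_kx_k+v_k .
\]
Here, $x_0\sim\mathcal N(m_0,M_0)$, $w_k\sim\mathcal N(0,W_k)$, and $v_k\sim\mathcal N(0,V_k)$ are mutually independent, with positive definite covariances. The Kalman estimate $\check x_k=\E[x_k|y_0,\dots,y_k]$ satisfies
\[
\check x_0=m_0+\xi_0,\qquad \check x_{k+1}=A_k\check x_k+\xi_{k+1},
\]
where $\xi_k=K_k\nu_k$ is the Kalman gain times the innovation. The $\xi_k$ are independent centred Gaussian vectors with covariances $\Sigma_k=M_k-Q_k$, where
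\begin{equation}\label{eq:riccati}
Q_k=(M_k^{-1}+C_k^TV_k^{-1}C_k)^{-1},\qquad M_{k+1}=A_kQ_kA_k^T+W_k .
\end{equation}

\begin{remark}\label{rem:realise}
Any matrices $A_k$ and $\Sigma_k\succeq0$ arise from such a source. Indeed, successively choose $M_0,W_0,W_1,\dots$ so large that $M_k\succ\Sigma_k$, and take $V_k=I$ and $C_k=((M_k-\Sigma_k)^{-1}-M_k^{-1})^{1/2}$. We therefore specify examples through $A_k$ and $\Sigma_k$.
\end{remark}

\begin{definition}[Block-isotropic source]
The source is block-isotropic if $\R^n$ is an orthogonal sum of fixed subspaces, called blocks, that are invariant under all $A_k$ and $\Sigma_k$, and if on each block $A_k$ is a scalar multiple of an orthogonal map and $\Sigma_k$ is a scalar multiple of the identity. The scalars and the orthogonal maps may depend on the block and on $k$.
\end{definition}

\subsection{Channel Model}
At time $k$, the encoder sends $\check x_k$ if $u_k=1$, and is silent if $u_k=0$. A transmitted packet arrives at time $k+1$ if $\gamma_k=1$. Its acknowledgement, which reports $\gamma_k$, reaches the encoder at time $k+1$ if $\theta_k=1$. The binary variables $\gamma_k,\theta_k$ are mutually independent and independent of the source, with $\Pm(\gamma_k=0)=\lambda$ and $\Pm(\theta_k=0)=\rho$. Put $\lambda^c=1-\lambda$ and $\sigma_k=u_k\gamma_k$. The information sets of the encoder and the decoder are
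\[
\I^e_k=\{y_t,u_s,u_s\theta_s,u_s\theta_s\gamma_s\mid t\le k,\ s<k\},\qquad
\I^d_k=\{u_s,\sigma_s,\sigma_s\check x_s\mid s<k\}.
\]
This is the model of~\cite{sab}. We say that it has \emph{loss detection}, since the decoder can tell a lost packet from silence. We also consider the variant \emph{without loss detection}, in which $u_s$ is removed from $\I^d_k$. The two coincide when $\lambda=0$. In both, $\check x_k=\E[x_k|\I_k^e]$.

\subsection{A Team Decision-Making Problem}
A scheduling policy $\epsilon$ selects $u_k$ from $\I^e_k$, and an estimation policy $\delta$ selects $\hat x_k$ from $\I_k^d$. Each may use private randomisation. A profile $(\epsilon,\delta)$ is globally optimal if it minimises
\[
\Phi(\epsilon,\delta)=\E\sum_{k=0}^N\big(\alpha_ku_k+|x_k-\hat x_k|^2\big),\qquad \alpha_k\ge0 .
\]
We may fix $\hat x_0=m_0$ and $u_N=0$. The vector $x_{k+1}-A_k\check x_k$ is centred, has covariance $M_{k+1}$, and is independent of $(\check x_k,\I^d_{k+1},\hat x_{k+1})$. Hence, $\Phi=\sum_{k=0}^N\tr M_k+\Psi$, where
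\[
\Psi(\epsilon,\delta)=\E\sum_{k=0}^{N-1}\ell_k,\qquad \ell_k=\alpha_ku_k+|A_k\check x_k-\hat x_{k+1}|^2 .
\]

The linear switching estimation policy $\delta^\star$ of~\cite{sab} is
\[
\hat x_{k+1}=A_k\hat x_k+\sigma_kA_k\tilde e_k,\qquad \tilde e_k=\check x_k-\hat x_k .
\]
To describe the scheduling policy, put $p_k=u_k(\theta_k\gamma_k+\lambda^c(1-\theta_k))$, $\breve e_0=\xi_0$, $R_0=0$, and
\begin{equation}\label{eq:moments}
\begin{aligned}
\breve e_{k+1}&=(1-p_k)A_k\breve e_k+\xi_{k+1},\\
R_{k+1}&=(1-p_k)A_kR_kA_k^T+p_k(1-p_k)A_k\breve e_k\breve e_k^TA_k^T .
\end{aligned}
\end{equation}
Let $\V_N=0$ and $\V_k=\min\{\V_k^0,\V_k^1\}$, where
\begin{equation}\label{eq:bellman}
\begin{aligned}
\V_k^u(e,R)={}&\alpha_ku+(1-\lambda^cu)\big(|A_ke|^2+\tr(A_kRA_k^T)\big)\\
&+\E\big[\V_{k+1}(\breve e_{k+1},R_{k+1})\,\big|\,\breve e_k=e,R_k=R,u_k=u\big].
\end{aligned}
\end{equation}
With $\chi_k=\V^0_k-\V^1_k+\alpha_k$, the policy $\epsilon^\star$ is $u_k=\one_{\chi_k(\breve e_k,R_k)\ge\alpha_k}$.

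Theorem~1 of~\cite{sab} asserts, for the model with loss detection, that $(\epsilon^\star,\delta^\star)$ is globally optimal, that $\chi_k$ is even in $\breve e_k$, and that $\hat x_k=\E[x_k|\I^d_k]$ under this profile. We call this \emph{the claim}.

\section{Main Results}\label{sec:main}
In this section, we state the corrected theorem, followed by the counterexamples.

\begin{theorem}\label{thm:positive}
\begin{enumerate}[(i)]
\item For all parameters, with or without loss detection, $\epsilon^\star$ minimises $\Phi(\cdot,\delta^\star)$. Under $\delta^\star$, the variables $\breve e_k$ and $R_k$ are the mean and the covariance of $\tilde e_k$ given $\I^e_k$. The functions $\V_k$ and $\chi_k$ are even in $\breve e_k$.
\item Suppose that both of the following conditions hold:
\begin{itemize}
\item[(C)] either $\lambda=0$, or $\rho=0$ and there is no loss detection;
\item[(S)] either the source is block-isotropic, or $N\le2$.
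\end{itemize}
Then, $(\epsilon^\star,\delta^\star)$ is globally optimal, and $\hat x_k=\E[x_k|\I^d_k]$ under this profile.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:negative}
In each of the following cases, no profile that uses $\delta^\star$ is globally optimal.
\begin{enumerate}[(i)]
\item There is loss detection, $\lambda>0$, $A_{N-1}\Sigma_{N-1}\ne0$, and $(\alpha_0,\dots,\alpha_{N-1})$ lies in a suitable neighbourhood of $\{\alpha_{N-1}=0\}$ in $[0,\infty)^N$. The other parameters are arbitrary, and the neighbourhood depends on them. In particular, this covers all sufficiently small weights.
\item With or without loss detection, $0<\lambda<1$, $\rho>0$, $n=1$, $N=2$, $A_k=\Sigma_k=1$, and $\alpha_0=\alpha_1>0$.
\item $\lambda=0$, $\rho$ is arbitrary, $n=2$, and $N=3$, for a suitable time-varying source and suitable positive time-varying weights.
\end{enumerate}
\end{theorem}

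Both theorems are proved in the Appendix. Theorem~\ref{thm:positive}(i) is dynamic programming. For Theorem~\ref{thm:positive}(ii), we treat the estimates that the decoder plans to use while nothing arrives as an argument of the value function, and show that centring them is optimal. For Theorem~\ref{thm:negative}, we exhibit strictly better profiles.

\begin{corollary}\label{cor:class}
Fix $\lambda,\rho\in[0,1]$ and $n,N\ge1$. The claim holds for all $n$-dimensional sources and all weights if and only if $\lambda=0$ and either $n=1$ or $N\le2$.
\end{corollary}
\begin{IEEEproof}
Sufficiency follows from Theorem~\ref{thm:positive}, as scalar sources are block-isotropic. Theorem~\ref{thm:negative}(i) excludes $\lambda>0$. For $\lambda=0$, $n\ge2$, and $N\ge3$, extend the example of Theorem~\ref{thm:negative}(iii) by coordinates on which $A_k$ and $\Sigma_k$ vanish, and by $A_k=0$ for $k\ge3$. These additions contribute nothing to $\Psi$ when their estimates are zero and the encoder is silent for $k\ge3$.
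\end{IEEEproof}

\begin{remark}
The corollary concerns validity for all sources and weights. It does not say that the claim fails in every individual instance outside the stated range.
\end{remark}

\section{Discussion}\label{sec:discussion}
In this section, we relate the three parts of Theorem~\ref{thm:negative} to three steps in the proof given in~\cite{sab}.

First, Step~2.3 of that proof treats the decoder's offset, on the event that nothing has been delivered, as independent of the innovations. With loss detection, the offset after a loss may differ from the offset after silence. It then depends on the innovations through the scheduling decisions.

Second, the proof of Lemma~5 in~\cite{sab} drops earlier deliveries from a conditional expectation, on the ground that later innovations are independent of them. This independence need not survive conditioning on the schedule. After a lost acknowledgement, the encoder's decision depends both on fresh innovations and on data that the decoder already holds. A rule that is even in all innovations jointly need not be even in the fresh ones alone. In the example of Theorem~\ref{thm:negative}(ii), $\delta^\star$ is not even the conditional mean under $\epsilon^\star$.

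Third, Step~2 postulates a scheduler that realises the radial rearrangement of a given no-delivery density. A scheduler can only remove mass from the prior density, so such a scheduler need not exist. For instance, if nothing is ever transmitted and the prior is an anisotropic Gaussian density, its rearrangement is a different probability density and cannot lie below it. Theorem~\ref{thm:negative}(iii) shows that no other argument can close this gap.

Theorem~\ref{thm:positive}(i) is the part of~\cite{sab} that survives without restriction. The recursions~\eqref{eq:moments} and~\eqref{eq:bellman} are due to its authors, and our proof of this part condenses their Lemma~4 and Step~3.

\section{Special Cases}\label{sec:special}
In this section, we illustrate each of the two theorems.

\subsection{A One-Step Counterexample}\label{sec:onestep}
Let $n=N=1$, $A_0=C_0=1$, $m_0=0$, and $M_0=V_0=2$, so that $\check x_0\sim\mathcal N(0,1)$. Let $\lambda=1/2$, with loss detection and any $\rho$. Under $\delta^\star$, every scheduler has $\Psi\ge\lambda\E\check x_0^2=1/2$.

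Now, transmit exactly when $\check x_0>0$. Let the decoder output $\check x_0$ after a delivery, $\sqrt{2/\pi}$ after a loss, and $-\sqrt{2/\pi}$ after silence. Nothing is delivered with probability $3/4$, and a half-normal variable has variance $1-2/\pi$. Therefore,
\[
\Psi=\frac{\alpha_0}{2}+\frac34\Big(1-\frac2\pi\Big)<\frac{\alpha_0}{2}+0.273 .
\]
This is below $1/2$ for every $\alpha_0\le0.45$, which already refutes the claim.

\subsection{Diagonal and Normal State Matrices}
Suppose that each $A_k$ is a scaled orthogonal map on each block of a fixed orthogonal decomposition, and that $M_0$, $W_k$, and $C_k^TV_k^{-1}C_k$ act as scalars on each block. By~\eqref{eq:riccati}, so does $\Sigma_k$, and the source is block-isotropic. Under~(C), Theorem~\ref{thm:positive}(ii) therefore covers every source whose matrices are all diagonal. It also covers a constant normal state matrix when $M_0$, $W_k$, and $C_k^TV_k^{-1}C_k$ are multiples of the identity, because a real normal matrix is an orthogonal direct sum of scalars and scaled plane rotations.

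\section{Conclusions}\label{sec:conclusion}
We showed that the main theorem of~\cite{sab} is false as stated. Its scheduler is always a best response to its estimator, and the pair is globally optimal under conditions~(C) and~(S). Neither condition can simply be dropped. We have not determined the optimal profile under loss detection or lossy acknowledgements. Moreover, our lossless counterexample is time-varying, so it does not settle the case of a general time-invariant source with constant weights.

\section*{Appendix: Derivation of Main Results}
We begin with the best response to $\delta^\star$, on which the remaining proofs rely.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:positive}(i)]
Under $\delta^\star$ and any scheduler,
\[
A_k\check x_k-\hat x_{k+1}=(1-\sigma_k)A_k\tilde e_k,\qquad
\tilde e_{k+1}=(1-\sigma_k)A_k\tilde e_k+\xi_{k+1}.
\]
Given $\I^e_k$, the tuple $(u_k,\gamma_k,\theta_k,\nu_{k+1})$ is independent of $\tilde e_k$, and the encoder's new information is a function of this tuple. Hence, given $\I^e_{k+1}$, the vector $\tilde e_k$ keeps its conditional law, $\sigma_k$ is an independent Bernoulli variable with mean $p_k$, and $\xi_{k+1}$ is known. Taking the conditional mean and covariance of $\tilde e_{k+1}$ gives~\eqref{eq:moments}. Likewise,
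\[
\E[\ell_k|\I^e_k,u_k]=\alpha_ku_k+(1-\lambda^cu_k)\big(|A_k\breve e_k|^2+\tr(A_kR_kA_k^T)\big).
\]
Thus, the encoder faces a Markov decision problem with observed state $(\breve e_k,R_k)$ and two actions. Its Bellman equation is~\eqref{eq:bellman}, and $\epsilon^\star$ selects a minimising action. Evenness follows by backward induction, since changing the signs of $\breve e_k$ and $\xi_{k+1}$ changes the sign of $\breve e_{k+1}$ and leaves $R_{k+1}$ unchanged.
\end{IEEEproof}

We next introduce a value function that depends on the decoder. A \emph{plan} at time $k$ is a sequence $\bc=(c_k,\dots,c_{N-1})$ in $\R^n$, where $c_t$ is to be used as $\hat x_{t+1}$ if nothing is delivered in the meantime. Write $\bc'$ for $\bc$ without its first entry. Define $F_N=0$, $J_N=0$, and, backward in time,
\begin{align}
U_k(x,\bc)&=|A_kx-c_k|^2+\E F_{k+1}(A_kx+\xi_{k+1},\bc'),\label{eq:U}\\
F_k&=\min\{U_k,\ \alpha_k+\lambda U_k+\lambda^cJ_{k+1}\}=\lambda U_k+\min\{\lambda^cU_k,\beta_k\},\label{eq:F}\\
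J_k&=\E F_k(\xi_k,\boldsymbol 0),\nonumber
\end{align}
where $\beta_k=\alpha_k+\lambda^cJ_{k+1}\ge0$. The functions $U_k$ and $F_k$ are non-negative, continuous, and of at most quadratic growth. The next lemma reduces global optimality to the \emph{centring inequality}
\begin{equation}\label{eq:centring}
\E F_k(a+\xi_k,\bc)\ge J_k\qquad\text{for all } k,\ a\in\R^n,\text{ and plans }\bc .
\end{equation}

\begin{lemma}\label{lem:reduction}
Under~(C), we have $\Psi(\epsilon^\star,\delta^\star)=J_0$. If~\eqref{eq:centring} also holds, then $\Psi(\epsilon,\delta)\ge J_0$ for every profile.
\end{lemma}
\begin{IEEEproof}
Under~(C), $p_k=\sigma_k$ and $R_k=0$. Comparing~\eqref{eq:bellman} with~\eqref{eq:F} gives $\V_k(e,0)=F_k(e,\boldsymbol 0)$, which proves the first statement.

Take any profile. By conditioning on the decoder's private randomisation, we may assume that the decoder is deterministic. Under~(C), it observes only the deliveries. Hence, the estimates $\hat x_{k+1},\dots,\hat x_N$ that it would produce if $\sigma_k=\dots=\sigma_{N-1}=0$ form a plan $\bc^k$ determined by $\I_k^d$.

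Condition on $(\I^e_k,\I^d_k,u_k,\sigma_k)$, and consider the mean of
\[
|A_k\check x_k-\hat x_{k+1}|^2+F_{k+1}(\check x_{k+1},\bc^{k+1}).
\]
If $\sigma_k=0$, the decoder follows its plan, and this mean equals $U_k(\check x_k,\bc^k)$. If $\sigma_k=1$, it is at least $J_{k+1}$ by~\eqref{eq:centring}, because $A_k\check x_k$ and $\bc^{k+1}$ are fixed by the conditioning while $\xi_{k+1}$ is independent of it. Averaging over $\sigma_k$ and using~\eqref{eq:F}, we obtain
\[
\E\big[\ell_k+F_{k+1}(\check x_{k+1},\bc^{k+1})\,\big|\,\I^e_k,\I^d_k,u_k\big]\ge F_k(\check x_k,\bc^k)
\]
for either value of $u_k$. Iterating gives $\Psi\ge\E F_0(m_0+\xi_0,\bc^0)\ge J_0$.
\end{IEEEproof}

To prove~\eqref{eq:centring} for block-isotropic sources, we apply majorisation to cost functions, one block at a time as in Steiner symmetrisation. The order below is the counterpart for costs of the order used for distributions in~\cite{hajek,lipsa11,nayyar}. Let $f$ and $g$ be non-negative continuous functions of at most quadratic growth on a Euclidean space. Write $f\dom g$ if $g(x)$ is a non-decreasing function of $|x|$ and
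\[
\int_Sf\ge\int_{S^*}g\qquad\text{for every Borel set $S$ of finite volume.}
\]
This relation is preserved by non-negative linear combinations and, by Tonelli's theorem, by averaging over a parameter. Moreover, $g\dom g$ for every such radial $g$, since $g$ is no smaller on $S\setminus S^*$ than on $S^*\setminus S$.

\begin{lemma}\label{lem:order}
Let $f\dom g$. Then:
\begin{enumerate}[(a)]
\item $f(a)\ge g(0)$ and $f(L\,\cdot+a)\dom g(L\,\cdot)$, for every vector $a$ and every scalar multiple $L$ of an orthogonal map;
\item $\min\{f,\beta\}\dom\min\{g,\beta\}$, for every $\beta\ge0$;
\item $\E f(\cdot+\zeta)\dom\E g(\cdot+\zeta)$, for $\zeta\sim\mathcal N(0,s^2I)$ with $s\ge0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Shrinking a ball $S$ to the point $a$ gives $f(a)\ge g(0)$, which also settles the case $L=0$. For $L\ne0$, change variables and use $(LS+a)^*=LS^*$.

(b) With $T=S\cap\{f<\beta\}$, we have $T^*\subseteq S^*$, and so
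\[
\int_S(\beta-f)^+=\int_T(\beta-f)\le\int_{T^*}(\beta-g)\le\int_{S^*}(\beta-g)^+ .
\]
Now, use $\min\{f,\beta\}=\beta-(\beta-f)^+$.

(c) Assume that $s>0$, and let $\varphi$ be the density of $\zeta$. Each set $\{g\le t\}$ is a centred ball, possibly empty or the whole space. By Anderson's inequality, $\E g(x+\zeta)=\int_0^\infty\Pm(g(x+\zeta)>t)\,dt$ is a non-decreasing function of $|x|$. Put $h=\one_S*\varphi$ and $h_0=\one_{S^*}*\varphi$. It remains to prove that
\[
\int fh\ \ge\ \int gh^*\ \ge\ \int gh_0 ,
\]
because the outer terms are the two integrals to be compared. The first inequality follows by applying $f\dom g$ to the sets $\{h>t\}$ and integrating over $t>0$. For the second, let $B$ be a centred ball. By Riesz's inequality,
\[
\int_Bh^*=\sup_{T:\,T^*=B}\int_Th\le\int_Bh_0 .
\]
Since $h^*$ and $h_0$ have the same finite total mass, it follows that $\int_{\{g>t\}}h^*\ge\int_{\{g>t\}}h_0$. Integrating over $t>0$ completes the proof.
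\end{IEEEproof}

\begin{lemma}\label{lem:block}
The centring inequality holds for every block-isotropic source.
\end{lemma}
\begin{IEEEproof}
Fix a block $E$, and write $x=(s,t)\in E\times E^\perp$. Let the superscript $\circ$ denote projection onto $E^\perp$, applied entrywise to plans. We show by backward induction that, as functions on $E$,
\begin{equation}\label{eq:induction}
F_k((\cdot,t),\bc)\dom F_k((\cdot,t),\bc^\circ)\qquad\text{for all } t\text{ and }\bc .
\end{equation}
This is trivial for $k=N$. Assume it for $k+1$. Write $A_k=L\oplus L'$ and $\xi_{k+1}=(\zeta,\zeta')$, where $\zeta$ is isotropic and independent of $\zeta'$. The first term of~\eqref{eq:U} is $|Ls-(c_k-c_k^\circ)|^2+|L't-c_k^\circ|^2$. It dominates its counterpart for $\bc^\circ$, by Lemma~\ref{lem:order}(a) applied to $|\cdot|^2\dom|\cdot|^2$. For the second term, take the hypothesis at $L't+\zeta'$, apply Lemma~\ref{lem:order}(c) and then~(a), and average over $\zeta'$. Thus, $U_k((\cdot,t),\bc)\dom U_k((\cdot,t),\bc^\circ)$. Now, \eqref{eq:F} and Lemma~\ref{lem:order}(b) give~\eqref{eq:induction}.

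Average~\eqref{eq:induction} over $\xi_k$ in the same way. The pointwise statement in Lemma~\ref{lem:order}(a) then gives
\[
\E F_k(a+\xi_k,\bc)\ge\E F_k(a^\circ+\xi_k,\bc^\circ).
\]
Applying this to each block in turn replaces $a$ and $\bc$ by zero.
\end{IEEEproof}

For short horizons, convexity takes the place of isotropy.

\begin{lemma}\label{lem:short}
The centring inequality holds for every source if $N\le2$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal C$ be the cone of functions of $(x,\bc)$ that are sums or integrals, with non-negative weights, of functions $1-\one_K$ with $K=-K$ convex. By Anderson's inequality for the Gaussian vector $(\xi_k,\boldsymbol0)$, it suffices to show that $F_k\in\mathcal C$. Every non-negative even function $f$ with convex sublevel sets belongs to $\mathcal C$, since $f=\int_0^\infty(1-\one_{\{f\le t\}})\,dt$. This covers $F_{N-1}$, which is a non-decreasing function of $|A_{N-1}x-c_{N-1}|$.

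It remains to treat $F_0$ when $N=2$. With $r=|A_1(A_0x+\xi_1)-c_1|^2$, we have $U_0=q+f$, where
\[
q=|A_0x-c_0|^2+\lambda\E r,\qquad f=\beta_1-\E(\beta_1-\lambda^cr)^+ .
\]
Both functions are non-negative and even in $(x,\bc)$, and $q$ is convex. The function $(\beta_1-\lambda^cr)^+$ is the positive part of a concave function of $(x,\bc,\xi_1)$, and is therefore log-concave. By Pr\'ekopa's theorem, $f$ has convex sublevel sets. Finally, \eqref{eq:F} can be written as
\[
F_0=\lambda q+\lambda f+\int_0^{\beta_0}\big(1-\one_{\{\lambda^cq\le t\}\cap\{\lambda^cf\le\beta_0-t\}}\big)\,dt ,
\]
so $F_0\in\mathcal C$.
\end{IEEEproof}

We can now complete the proofs of the two theorems.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:positive}(ii)]
By Lemmas~\ref{lem:block} and~\ref{lem:short}, (S) implies~\eqref{eq:centring}. Lemma~\ref{lem:reduction} then gives global optimality. If $\hat x_k$ differed from $\E[x_k|\I_k^d]$ with positive probability, replacing it by this conditional mean would strictly reduce $\Phi$, which is impossible.
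\end{IEEEproof}

For Theorem~\ref{thm:negative}, it suffices by Theorem~\ref{thm:positive}(i) to improve strictly on $(\epsilon^\star,\delta^\star)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:negative}(i)]
Let $k=N-1$, and first suppose that $\alpha_k=0$. Under $(\epsilon^\star,\delta^\star)$, put $Z=A_k\breve e_k$ and $r=\tr(A_kR_kA_k^T)$. The encoder always transmits at time $k$, and $\E[\ell_k|\I^e_k]=\lambda(|Z|^2+r)$. Silence is therefore unused, and we can give it a meaning.

By~\eqref{eq:moments}, $Z=Z'+A_k\xi_k$ with $(Z',r)$ independent of $\xi_k$. Choose $b$ such that $\Pm(|Z'|\le b,\ r\le b)>0$. The support of $A_k\xi_k$ is a non-zero subspace, so it contains a vector $a$ with $|a|>b+1$ and $\lambda(|a|-b-1)^2>(b+1)^2+b$. The event
\[
D=\{|Z'|\le b,\ r\le b,\ |A_k\xi_k-a|\le1\}
\]
has positive probability and is known to the encoder. Change the last stage only: the encoder is silent on $D$, and the decoder outputs $A_k\hat x_k+a$ when $u_k=0$. Nothing changes outside $D$. On $D$, the conditional cost becomes
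\[
|Z-a|^2+r\le(b+1)^2+b<\lambda|Z|^2 ,
\]
which is a strict improvement.

Thus, the gap $\min_\epsilon\Psi(\epsilon,\delta^\star)-\inf_{\epsilon,\delta}\Psi(\epsilon,\delta)$ is positive whenever $\alpha_{N-1}=0$. Replacing the weights $\alpha_t$ by $\alpha_t'$ changes the cost of each profile by at most $\sum_t|\alpha_t-\alpha'_t|$. The gap is therefore continuous in the weights, and is positive on a neighbourhood of $\{\alpha_{N-1}=0\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:negative}(ii)]
Write $\alpha$ for the common weight, and consider $(\epsilon^\star,\delta^\star)$. We have $\V_1(e,R)=\psi(e^2+R)$, where $\psi(s)=\min\{s,\alpha+\lambda s\}$ is non-decreasing and $1$-Lipschitz. By Anderson's inequality, $G(e)=\E\psi((e+\xi_1)^2)$ is non-decreasing in $|e|$. The expected cost-to-go after $u_0=0$ is $G(\xi_0)$. After $u_0=1$, it is at most $G(\xi_0)+\lambda\lambda^c\xi_0^2$, because $\breve e_1=(1-p_0)\xi_0+\xi_1$ and $R_1\le\lambda\lambda^c\xi_0^2$. Therefore,
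\[
\chi_0\ge\lambda^c\xi_0^2-\lambda\lambda^c\xi_0^2=(\lambda^c\xi_0)^2 .
\]
It follows that $D_0=\{\sqrt\alpha\le\lambda^c\xi_0<\sqrt{\alpha/\lambda},\ \sigma_0=1\}$ has positive probability.

At time $1$, the encoder is silent exactly when $\lambda^c(\breve e_1^2+R_1)<\alpha$. On $D_0\cap\{\theta_0=1\}$, this means that $\xi_1$ lies in an interval centred at zero. On $D_0\cap\{\theta_0=0\}$, which has positive probability, we have $\breve e_1=\lambda\xi_0+\xi_1$ and $\lambda^cR_1=\lambda(\lambda^c\xi_0)^2<\alpha$. There, silence means that $\xi_1$ lies in a non-empty bounded open interval centred at $-\lambda\xi_0<0$. Since $\xi_1$ is independent of $(\xi_0,\gamma_0,\theta_0)$, we get $\E[\xi_1\one_{D_0}\one_{u_1=0}]<0$.

The event $D=D_0\cap\{\sigma_1=0\}$ is known to the decoder at time $2$, with or without loss detection. On $D$, we have $\check x_1-\hat x_2=\xi_1$. Consequently,
\[
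\E[(x_2-\hat x_2)\one_D]=\E\big[\xi_1\one_{D_0}(\lambda+\lambda^c\one_{u_1=0})\big]=\lambda^c\E[\xi_1\one_{D_0}\one_{u_1=0}]<0 .
\]
Hence, $\hat x_2$ is not $\E[x_2|\I^d_2]$, and replacing it by this conditional mean strictly reduces the loss.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:negative}(iii)]
We build a system in which silence at time $0$ earns two future rewards, each concentrated near a line in the plane. It then pays to move the crossing of the lines to a place where neither reward alone would justify silence. The proof has three steps.

\underline{\emph{Step 1.}} We first establish an inequality in the plane. Put $b(s)=(1-s^2)^+$ and $d(s)=\frac43\phi(s)$, both of which are at most $1$. For $\kappa>0$ and $c\in\R$, let
\[
f_c(z)=\big(b(z_1)+d(z_2-c)-\kappa^2(z_1+z_2)^2\big)^+,\qquad z\in\R^2 .
\]
For $s,t,q\ge0$, put $\Gamma(s,t,q)=(s+t-q)^+-(s-q)^+-(t-q)^+$. Then, $0\le\Gamma\le\min\{s,t\}$ and $\Gamma(s,t,0)=0$. Using $\int_\R(s-\kappa^2y^2)^+dy=4s^{3/2}/(3\kappa)$ and translating $z_2$, we obtain
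\[
\int_{\R^2}f_c=\frac4{3\kappa}\int_\R\big(b^{3/2}+d^{3/2}\big)+\int_{\R^2}\Gamma\big(b(z_1),d(z_2),\kappa^2(z_1+z_2+c)^2\big)\,dz .
\]
The first term is finite and does not depend on $c$. The last integrand is bounded by the integrable function $\one_{|z_1|\le1}\,d(z_2)$. By dominated convergence,
\[
\lim_{\kappa\to0}\Big(\int f_{1/\kappa}-\int f_0\Big)=\int_{\R^2}\big(b(z_1)+d(z_2)-1\big)^+dz>0 .
\]
Fix $\kappa$ for which the difference is positive. For $X=(X_1,X_2)^T\sim\mathcal N(0,\tau^2I)$, we have $2\pi\tau^2\E f_c(X)\to\int f_c$ as $\tau\to\infty$. We can therefore fix $\tau$ such that
\begin{equation}\label{eq:strict}
\E f_{1/\kappa}(X)>\E f_0(X).
\end{equation}

\underline{\emph{Step 2.}} We now define the system. For $\eta\in(0,1)$, let
\[
T_0=\begin{bmatrix}\kappa&\kappa\\0&\eta\end{bmatrix},\qquad T_1=\diag(1,\eta),\qquad T_2=\diag(0,\eta^{-3}),
\]
and take $A_0=T_0$, $A_1=T_1T_0^{-1}$, and $A_2=T_2T_1^{-1}$. By Remark~\ref{rem:realise}, we may take $m_0=0$, $\xi_0=X$, $\xi_1=T_0(0,Z)^T$, and $\xi_2=0$, where $Z$ is standard normal and independent of $X$. With $Y=X_2+Z$,
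\[
A_0\check x_0=T_0X,\qquad A_1\check x_1=(X_1,\eta Y)^T,\qquad A_2\check x_2=(0,\eta^{-3}Y)^T .
\]
Consider the plan $\bc(c)$ with $c_0=c_1=0$ and $c_2=(0,\eta^{-3}c)^T$. Define
\[
B=1-X_1^2-\eta^2Y^2,\qquad P=\big(\eta^{-2}-\eta^{-6}(Y-c)^2\big)^+,\qquad H_\eta(X,c)=\E_Z(B+P)^+,
\]
where $\E_Z$ averages over $Z$ only. Choose the positive weights $\alpha_2=\eta^{-2}$, $\alpha_1=\alpha_2+1$, and $\alpha_0=H_\eta(0,0)$.

Evaluate~\eqref{eq:U} and~\eqref{eq:F} at $\check x_k$ and along this plan, with $\lambda=0$. We get successively
\begin{align*}
F_2&=\alpha_2-P, & J_2&=0,\\
F_1&=\alpha_1-(B+P)^+, & J_1&=\alpha_1-\alpha_0,\\
F_0&=\alpha_1-\big(H_\eta(X,c)-|T_0X|^2\big)^+ .
\end{align*}
The cost $\E F_0(X,\bc(c))$ is attained by an admissible profile. Until the first transmission, the decoder follows the plan and the encoder selects a minimising branch in~\eqref{eq:F}. If that transmission occurs at time $k$, the decoder outputs $A_k\check x_k$. Both then follow $(\epsilon^\star,\delta^\star)$ from the mismatch $\xi_{k+1}$, at expected cost $J_{k+1}$. On the other hand, Lemma~\ref{lem:reduction} gives $\Psi(\epsilon^\star,\delta^\star)=\E F_0(X,\bc(0))$.

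\underline{\emph{Step 3.}} Finally, we let $\eta\to0$. For fixed $X$ and $c$, we have $\E_ZB^+\to b(X_1)$. The substitution $Y=c+\eta^2t$ gives
\[
\E_ZP=\int_{-1}^1(1-t^2)\,\phi(c-X_2+\eta^2t)\,dt\ \longrightarrow\ d(X_2-c).
\]
Moreover, $|(B+P)^+-B^+-P|\le|B|\one_{|Y-c|<\eta^2}$, and the average of the right-hand side over $Z$ tends to zero. Hence, $H_\eta(X,c)\to b(X_1)+d(X_2-c)$. We also have $0\le H_\eta\le1+d(0)$ and $|T_0X|^2\to\kappa^2(X_1+X_2)^2$. By bounded convergence and~\eqref{eq:strict},
\[
\E F_0(X,\bc(0))-\E F_0(X,\bc(1/\kappa))\ \longrightarrow\ \E f_{1/\kappa}(X)-\E f_0(X)>0 .
\]
For all sufficiently small $\eta$, the profile built on $\bc(1/\kappa)$ is therefore strictly better than $(\epsilon^\star,\delta^\star)$.
\end{IEEEproof}

\end{document}
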